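# An Undersampled Weighted Particle Filter Selects Half the Signal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted particle filter estimates Bayes factors by averaging the likelihoods of independent signal paths. We ask which model it selects when the number $N$ of particles tends to infinity too slowly for these estimates to be accurate. We consider uniformly elliptic, diffusive Markov signals with a known starting point and bounded fourth step moments, observed in every coordinate. With probability tending to one, the filter rejects the true model in favour of one with exactly half the true diffusion matrix. This holds for $n$ steps of a random walk in Gaussian noise when $\log N=o(n)$, and for a diffusion sampled $n$ times in any regular noise when $\log N=o(\sqrt n)$. Detection behaves differently. In the Gaussian random walk example that has been used to illustrate failure, and with $\log N=o(n)$, the filter mistakes the signal for pure noise with probability $N^{-\kappa+o(1)}$, where $\kappa=0.594\ldots$ solves $\kappa(\kappa+2)^2=4$.

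*Key words:* Weighted Particle Filter, Bayes Factor, Model Selection, Small Ball Probability, Random Quantization

*MSC:* primary 60G35, 65C05; secondary 60F10, 62F15

## 1 Introduction

Suppose a Markov signal $X$ in $\mathbb R^d$ is observed through
$$Y_j=X_{j-1}+rV_j,\qquad j=1,\dots,n,$$
where $r>0$ and the $V_j$ are i.i.d., independent of $X$, with strictly positive density $g$. Let $P$ be the true probability, and let $Q$ be the reference probability under which the observations are pure noise. To assess a candidate signal model, the weighted particle filter simulates $N$ independent paths $Z^1,\dots,Z^N$ from it, independently of $(X,Y)$, and computes
$$\sigma_n^N(1)=\frac1N\sum_{k=1}^N L_n^k,\qquad L_n^k=\prod_{j=1}^n\frac{g((Y_j-Z^k_{j-1})/r)}{g(Y_j/r)}.\tag{1}$$
This estimates the Bayes factor $\sigma_n(1)$ of the candidate over pure noise. Among several candidates, the one with the largest value of (1) is selected. We write $L_n$ for the product in (1) with $X$ in place of $Z^k$.

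The method goes back to Handschin and Mayne [11] and Kurtz and Xiong [15]. Model selection by unnormalized filters was developed by Kouritzin and Zeng [14]. Kouritzin [13] proved limit theorems for (1) at a fixed horizon. He also showed that, for a random walk in Gaussian noise, its error has infinite second moment under $Q$ for every $N$, and he concluded that the filter is unsuitable for model selection there. However, a selection can be right even when the estimates behind it are poor. We therefore ask: *which model does the filter actually select?*

The answer is a definite wrong one. Let $a_0$ and $a$ be the diffusion matrices of the true and candidate models, with time scaled to $[0,1]$. Under the conditions of Theorem 5, and in coordinates where $g$ has unit Fisher information,
$$\log\frac{L_n}{\sigma_n^N(1)}\sim\frac{n\,J_n(a)^2}{64\,r^2\log N},\qquad J_n(a)=\frac1n\sum_{j=0}^{n-1}\operatorname{tr}\big(2a^{1/2}+a_0a^{-1/2}\big)(X_j).\tag{2}$$
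The first term of $J_n$ is the price of suppressing a particle's own fluctuations. The second is the price of making it follow the signal. Their sum is least at $a=a_0/2$, whatever the drifts and step distributions. The conditions allow any polynomially growing $N$ for both of the sampling schemes in Example 1.

It is known that importance weights collapse in high dimension (Bengtsson, Bickel and Li [1]), and that accuracy needs a sample size exponential in a relative entropy (Chatterjee and Diaconis [2]). For independent data with latent variables of fixed dimension, simulated likelihood is consistent (Sung and Geyer [17]; see also [3]). For high-dimensional models with approximately log-normal weights and sufficiently subexponential $N$, Daudel, Benton, Shi and Doucet [4] showed that the importance-weighted objective reduces, to leading order, to its one-sample version. Diffusive signals follow neither pattern. For a random walk in Gaussian noise, the expected one-sample log likelihood favours zero variance and the exact likelihood favours the true variance. We find that every diverging subexponential $N$ favours half of it.

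The closest mathematical work is in random coding. Dembo and Kontoyiannis [5] treated mismatched codebooks for stationary sources. Harrison and Kontoyiannis [12] showed that the corresponding estimators converge to the optimal reproduction law rather than the source law, so a bias of this general kind is familiar there. Dereich [7] and Dereich and Lifshits [9] studied small balls around a random centre and nearest-codeword distances when source and codebook have the same Gaussian law. Dereich [8] treated optimal codebooks for scalar diffusions. We borrow from this literature the passage from small balls to nearest codewords. Theorem 4 gives the exact nearest-codeword constant for two different, non-Gaussian, state-dependent chains in any dimension. To our knowledge, that formula, the halving law and the detection exponent of Section 5 are new.

## 2 Notation and Models

All limits are as $n\to\infty$, and $N$ and $r$ may depend on $n$. For a sequence $F$ we write $\langle F\rangle=n^{-1}\sum_{j=0}^{n-1}F_j$ and $\Delta F_j=F_{j+1}-F_j$. Conditioning on the whole signal or on all observations is denoted by a superscript $X$ or $Y$.

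**Definition 1** *Let $a$ be a bounded, uniformly continuous, uniformly positive definite matrix function on $\mathbb R^d$. A model with diffusion matrix $a$ is a sequence of Markov kernels $K_n$ such that, when $x+n^{-1/2}\xi$ has law $K_n(x,\cdot)$,*
$$\sup_{n,x}\big(\sqrt n\,|E\xi|+E|\xi|^4\big)<\infty,\qquad \sup_x\|\operatorname{Cov}(\xi)-a(x)\|\to0 .$$

At horizon $n$, the signal follows the $n$th kernel of a model with diffusion matrix $a_0$. The particles follow that of a model with diffusion matrix $a$. All chains start at $0$. Multiplying the true steps by $1/\sqrt2$ always gives a model with diffusion matrix $a_0/2$.

**Example 1** (a) Take a centred random walk with nonsingular covariance and finite fourth moments, observed for $n$ steps in noise of fixed size. Dividing signal and observations by $\sqrt n$ leaves (1) unchanged and gives a model with $r=n^{-1/2}$.

(b) Take a diffusion on $[0,1]$ with bounded drift and a bounded, Lipschitz, uniformly elliptic diffusion coefficient. Its samples at times $j/n$ form a model, as does its Euler scheme. Noise of fixed size corresponds to $r=1$.

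Our condition on the noise uses the observation variability function $\overline\lambda(z)=\int g(y-z)^2/g(y)\,dy$ of [13].

**Definition 2** *The density $g$ is regular if $\overline\lambda(z)\le e^{C|z|^2}$ for all $z$, and*
$$U_z:=g(\cdot-z)/g-1=z\cdot\psi+o(|z|)\quad\text{in }L^2(g)\text{ as }z\to0$$
*for some $\psi\in L^2(g;\mathbb R^d)$ with nonsingular Fisher matrix $\int\psi\psi^Tg$.*

Gaussian densities are regular. By dominated convergence, so is every density with Lipschitz logarithm, including the Laplace, logistic and Cauchy densities. We assume that $g$ is regular and choose linear coordinates in which its Fisher matrix is the identity. This does not affect the relation $a=a_0/2$. Put
$$\phi_p(z)=\log\int g(y-z)^pg(y)^{1-p}\,dy .$$

**Lemma 1** *For each $\alpha\in(0,\frac12)$ there are $\varepsilon>0$ and $C_\alpha<\infty$ such that, for all $z$,*
$$\phi_{1-\alpha}(z)\le-\tfrac\alpha2(1-2\alpha)(|z|^2\wedge\varepsilon^2),\qquad \phi_{1+\alpha}(z)\le\tfrac\alpha2(1+2\alpha)|z|^2+C_\alpha(|z|^2-\varepsilon^2)_+ .$$
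*If $g$ is Gaussian, one can take $\varepsilon=\infty$.*

**Proof.** For $0<p<2$ and $u\ge-1$,
$$|(1+u)^p-1-pu-\tfrac12p(p-1)u^2|\le C_pu^2(|u|\wedge1).$$
We have $\int U_zg=0$, and $U_z^2/|z|^2$ is uniformly integrable as $z\to0$. Hence $\phi_p(z)=\frac12p(p-1)|z|^2+o(|z|^2)$, with no error term in the Gaussian case. Both bounds therefore hold, without truncation, on some ball $|z|\le\varepsilon_0$.

Outside this ball, $e^{\phi_{1-\alpha}}$ is continuous, vanishes at infinity and is less than $1$ by Hölder's inequality. So $\phi_{1-\alpha}$ has a negative supremum there. Also, $\phi_{1+\alpha}\le\alpha\log\overline\lambda\le C|z|^2$ by Jensen's inequality. Any sufficiently small $\varepsilon\le\varepsilon_0/2$ now works. $\square$

We will use the Gärtner–Ellis lower bound [6] in the following form. Suppose $R\to\infty$ and $R^{-1}\log Ee^{sW_n}\to\Gamma(s)\in\mathbb R$ for $s$ near $s_0>0$, with $\Gamma$ differentiable at $s_0$. Then, for each $\epsilon>0$,
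$$P\big(|W_n/R-\Gamma'(s_0)|<\epsilon\big)\ge\exp\big(R\{\Gamma(s_0)-s_0\Gamma'(s_0)-s_0\epsilon+o(1)\}\big).\tag{3}$$
Indeed, Chernoff's bound shows that $W_n/R\to\Gamma'(s_0)$ in probability under the law tilted by $e^{s_0W_n}$.

## 3 Weighted Particle Spread

We first determine how close the best particle comes to the signal. For a particle $Z$ and $\varrho\in(0,\infty]$, let
$$D(\varrho)=\big\langle|Z-X|^2\wedge\varrho^2\big\rangle .$$
We study its Laplace transform with a parameter $\beta\to\infty$ such that $\gamma:=\beta/n\to0$.

In this section $c,C>0$ depend only on the two models. Auxiliary parameters $m,A,\delta$ are held fixed as $n\to\infty$, and inequalities are asserted for large $n$. Terms $o(1)$ are bounded by deterministic null sequences, uniformly in $j$.

Definition 1 gives
$$\sqrt\beta\,\Delta X_j=\sqrt\gamma\,\zeta_j^0+\gamma\beta^{-1/2}b_j^0,\qquad \sqrt\beta\,\Delta Z_j=\sqrt\gamma\,\zeta_j+\gamma\beta^{-1/2}b_j .$$
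Here $|b_j^0|,|b_j|\le C$. Given the past of their own chains, $\zeta_j^0$ and $\zeta_j$ are centred, have fourth moments at most $C$, and have covariances $a_0(X_j)+o(1)$ and $a(Z_j)+o(1)$.

Split time into $m$ blocks at $n_i=\lfloor in/m\rfloor$. For $n_i\le j<n_{i+1}$, put
$$S_j=a(X_{n_i})^{1/2},\qquad \omega_j=\|a(X_j)-S_j^2\| .$$
Since $E|X_j-X_{n_i}|^2\le C/m$, we have $E\langle\omega\rangle\le\epsilon_m$ for some $\epsilon_m\to0$. Define, backwards from $\eta_n=0$,
$$\eta_j=(I+\gamma S_j)^{-1}\big(\eta_{j+1}-\sqrt\beta\,\Delta X_j\big),\qquad \Lambda_j=\tfrac12\operatorname{tr}S_j+\tfrac12|\eta_j|^2 .$$
These quantities depend only on the signal.

**Lemma 2** *We have $E|\eta_j|^4\le C$ and $E|\langle\Lambda\rangle-J_n(a)/4|\le C\epsilon_m+o(1)$.*

**Proof.** On block $i$ write $S=S_{n_i}$ and $G=(I+\gamma S)^{-1}$. The matrix $G$ is known at time $n_i$, and $\|G\|\le(1+c\gamma)^{-1}$. For $j$ in this block,
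$$\eta_j=G^{n_{i+1}-j}\eta_{n_{i+1}}+\hat\eta_j+O(\beta^{-1/2}),\qquad \hat\eta_j=-\sqrt\gamma\sum_{k=j}^{n_{i+1}-1}G^{k-j+1}\zeta_k^0 .$$
Burkholder's inequality gives $E|\hat\eta_j|^4\le C$. Since $\|G^{n_{i+1}-n_i}\|\le\frac12$, backward induction over the blocks proves the first claim. It also follows that $E\langle|\eta-\hat\eta|^2\rangle\le Cm/\beta$.

Next, $\langle|\hat\eta|^2\rangle=n^{-1}\sum_{k,l}(\zeta_k^0)^TH_{kl}\zeta_l^0$, where $k,l$ run over a common block and
$$H_{kl}=\gamma\sum_{j=n_i}^{k\wedge l}G^{k+l-2j+2},\qquad\|H_{kl}\|\le C(1+c\gamma)^{-|k-l|}.$$
The off-diagonal part is a sum of martingale differences, with second moment at most $C/(n\gamma)=C/\beta$. The diagonal part differs from $n^{-1}\sum_k\operatorname{tr}(H_{kk}a_0(X_k))$ by a term tending to zero in $L^2$. Moreover,
$$H_{kk}=(2S+\gamma S^2)^{-1}\big(I-G^{2(k-n_i+1)}\big),$$
so the average over $k$ of $\|H_{kk}-\frac12S_k^{-1}\|$ is at most $C\gamma+Cm/\beta$. Therefore
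$$E\big|\langle|\eta|^2\rangle-\tfrac12\langle\operatorname{tr}(S^{-1}a_0(X))\rangle\big|\to0 .$$
The second claim follows because $\|a(X_j)^{1/2}-S_j\|\le C\omega_j$. $\square$

**Proposition 3** *Suppose $\beta\to\infty$, $\beta/n\to0$ and $B:=\beta\varrho^2\to\infty$, where $B=\infty$ is allowed. Let*
$$\Phi(\beta)=-\log E^X\exp\big(-\tfrac12\beta^2D(\varrho)\big).$$
*Then $E|\Phi(\beta)/\beta-J_n(a)/4|\to0$.*

**Proof.** Set $z_j=\sqrt\beta(Z_j-X_j)$ and $w_j=z_j+\eta_j$. Then
$$\tfrac12\beta^2D(\varrho)=\frac\gamma2\sum_{j<n}(|z_j|^2\wedge B),\qquad \Delta w_j=\gamma S_j\eta_j+\sqrt\beta\,\Delta Z_j .\tag{4}$$
Let $F_j(w)=\frac12w^TS_j^{-1}w$ and fix $A>1$. Write $E_j$ for expectation given the whole signal and $Z_0,\dots,Z_j$.

*Lower bound.* Let $u_j=e^{-F_j}$ and $f_j=u_j+\delta$, with $\delta\in(0,1)$ to be chosen. Differentiation gives
$$\nabla u_j\cdot S_j\eta_j+\tfrac12\operatorname{tr}(S_j^2\nabla^2u_j)=u_j\big(\tfrac12|w-\eta_j|^2-\Lambda_j\big).$$
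The derivatives of $u_j$ up to order three are bounded by $C$. We also have
$$\|\nabla^2u_j(w_j)\|\,\|a(Z_j)-a(X_j)\|\le o(1)(1+|\eta_j|^4).$$
When $|w_j|,|\eta_j|\le\beta^{1/4}$, this follows from uniform continuity of $a$. When $|w_j|>\beta^{1/4}$, it follows from the decay of $\nabla^2u_j$. When $|\eta_j|>\beta^{1/4}$, it follows from boundedness. Taylor's formula and (4) now yield
$$E_jf_j(w_{j+1})\le f_j(w_j)+\gamma u_j(w_j)\big(\tfrac12|z_j|^2-\Lambda_j\big)+\gamma e_j,\qquad e_j=C\omega_j+o(1)(1+|\eta_j|^4).$$

Put $p=u_j(w_j)/f_j(w_j)$. Using $1+x\le e^x$ and $f_j\ge\delta$, we obtain
$$e^{-\gamma(|z_j|^2\wedge B)/2}E_jf_j(w_{j+1})\le f_j(w_j)\exp\Big(-\gamma\Big\{p\Lambda_j+\tfrac{1-p}2(|z_j|^2\wedge B)-\tfrac p2(|z_j|^2-B)_+-\tfrac{e_j}\delta\Big\}\Big).$$
The term $p(|z_j|^2-B)_+$ is at most $p|z_j|^4/B\le C(1+|\eta_j|^4)/(\delta B)$, so it can be absorbed into $e_j/\delta$.

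Choose $A'$, depending only on $A$ and the models, so that $|\eta_j|\le A$ and $|w_j|>A'$ imply $\frac12|z_j|^2\ge\Lambda_j$. Then choose $\delta$ so that $p\ge1-1/A$ whenever $|w_j|\le A'$. For large $n$, the expression in braces is at least
$$(1-1/A)\Lambda_j1_{\{|\eta_j|\le A\}}-e_j/\delta,$$
which depends only on the signal. We may therefore iterate in $j$. Each of the $m-1$ changes of $f_j$ costs a factor of at most $1+1/\delta$, and so do the two endpoints together. Thus
$$\Phi(\beta)/\beta\ge(1-1/A)\langle\Lambda1_{\{|\eta|\le A\}}\rangle-\langle e\rangle/\delta-m\beta^{-1}\log(1+1/\delta).$$
By Lemma 2,
$$\limsup E\big(J_n(a)/4-\Phi(\beta)/\beta\big)_+\le C/A+C\epsilon_m/\delta .$$
Let $m\to\infty$ and then $A\to\infty$.

*Upper bound.* We steer the particle by changing its law, in the manner of [10].

First we describe how to change one step. Let $\hat\zeta_j$ be $\zeta_j1_{\{|\zeta_j|\le\gamma^{-1/4}\}}$ minus its conditional mean. The fourth moment bound shows that $M_j=E_j[\hat\zeta_j\zeta_j^T]$ and $E_j[\hat\zeta_j\hat\zeta_j^T]$ both equal $a(Z_j)+o(1)$. For $|v|=O(\sqrt\gamma)$, multiply the conditional law of $\zeta_j$ by $1+v^TM_j^{-1}\hat\zeta_j$, which is uniformly $1+o(1)$. The new law has mean $v$, covariance $a(Z_j)+o(1)$ and fourth moment at most $C$. Its relative entropy with respect to the old law is
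$$h_j=\tfrac12v^Ta(Z_j)^{-1}v+o(\gamma).$$

Given a control $\vartheta_j$ with $|\vartheta_j|\le CA$, take $v=v_j=-\sqrt\gamma(S_j\vartheta_j+\beta^{-1/2}b_j)$ and put $\tilde\zeta_j=\zeta_j-v_j$. Expectations under the new law carry a tilde; the law of the signal is unchanged. Then
$$\sqrt\beta\,\Delta Z_j=-\gamma S_j\vartheta_j+\sqrt\gamma\,\tilde\zeta_j .$$
With $e_j'=\|a(Z_j)-S_j^2\|$, we have
$$h_j\le\tfrac\gamma2|\vartheta_j|^2+\gamma\big(CA^2e_j'+o(1)\big).\tag{5}$$
Jensen's inequality gives
$$\Phi(\beta)\le\tilde E^X\sum_{j<n}\big(h_j+\tfrac\gamma2|z_j|^2\big).\tag{6}$$

We would like to take $\vartheta_j=w_j$, but $w_j$ is unbounded. Let $T(x)=x\min(1,A/|x|)$, and define three processes started at zero by
$$\begin{aligned}\Delta q_j^0&=-\gamma S_jT(q_j^0)-\sqrt\beta\,\Delta X_j,\\ \Delta q_j^1&=-\gamma S_jT(q_j^1)+\sqrt\gamma\,\tilde\zeta_j,\\ \Delta q_j^2&=-\gamma S_j\big(q_j^2+T(\eta_j)\big).\end{aligned}$$
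Set $\vartheta_j=T(q_j^0)+T(q_j^1)+q_j^2+T(\eta_j)$. Since $|q^2_{j+1}|\le(1-c\gamma)|q_j^2|+C\gamma A$, both $|q_j^2|$ and $|\vartheta_j|$ are at most $CA$. Moreover $z=q^0+q^1+q^2$, so
$$w-\vartheta=(q^0-T(q^0))+(q^1-T(q^1))+(\eta-T(\eta)).\tag{7}$$

Let $q$ be $q^0$ or $q^1$. In the first case condition on $X_0,\dots,X_j$. In the second, condition on the whole signal and $Z_0,\dots,Z_j$. We use $q\cdot S_jT(q)\ge c(|q|-1)$ and
$$|q+x|^4\le|q|^4+4|q|^2q\cdot x+C(|q|^2|x|^2+|x|^4).$$
These show that the conditional mean of $|q_{j+1}|^4-|q_j|^4$ is at most $\gamma(C-c|q_j|^3)$, with constants independent of $A$. Summing over $j$ gives
$$\tilde E\langle|q|^3\rangle\le C,\qquad\tilde E|q_j|^4\le C\beta .$$
Since $|x-T(x)|^2\le|x|^3/A$, identity (7) and Lemma 2 imply
$$\tilde E\langle|w-\vartheta|^2\rangle\le C/A,\qquad \tilde E|w_j|^2\le C(A^2+\sqrt\beta),\qquad \tilde E\langle e'\rangle\le\epsilon_m+o(1).\tag{8}$$
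For the last bound we used $\tilde E\langle|Z-X|^2\rangle\le CA^2/\beta$.

Now $\Delta w_j=\gamma S_j(\eta_j-\vartheta_j)+\sqrt\gamma\,\tilde\zeta_j$. Expanding the quadratic $F_j$ gives
$$\tilde E_jF_j(w_{j+1})-F_j(w_j)=\gamma\big\{w_j\cdot(\eta_j-\vartheta_j)+\tfrac12\operatorname{tr}S_j+O(e_j')+o(1)(1+|\eta_j|^2)\big\}.$$
Combine this with (5) and the identity
$$\tfrac12|\vartheta|^2+\tfrac12|w-\eta|^2=\tfrac12|w-\vartheta|^2+\tfrac12|\eta|^2-w\cdot(\eta-\vartheta).$$
We find that $h_j+\frac\gamma2|z_j|^2$ is at most
$$\gamma\big\{\Lambda_j+\tfrac12|w_j-\vartheta_j|^2+CA^2e_j'+o(1)(1+|\eta_j|^2)\big\}+F_j(w_j)-\tilde E_jF_j(w_{j+1}).$$
In (6), the last two terms telescope within each block. They leave at most $C\sum_{i<m}\tilde E^X|w_{n_i}|^2$, whose mean is $o(\beta)$ by (8). Hence (8) and Lemma 2 give
$$\limsup E\big(\Phi(\beta)/\beta-J_n(a)/4\big)_+\le C/A+CA^2\epsilon_m .$$
Again let $m\to\infty$ and then $A\to\infty$. $\square$

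Write $D^k(\varrho)$ for the distance of the $k$th particle.

**Theorem 4** *Suppose $N\to\infty$, $\log N=o(n)$ and $\varrho^2\log N\to\infty$, where $\varrho=\infty$ is allowed. Then*
$$\log N\,\min_{k\le N}D^k(\varrho)-\frac{J_n(a)^2}{32}\to0\quad\text{in probability}.$$

**Proof.** Put $R=\log N$ and place the signals for all $n$ on one probability space. By Proposition 3, every subsequence has a further subsequence along which, almost surely, $\Phi(tR)/R-tJ_n(a)/4\to0$ for all rational $t>0$. Fix such a realization of the signals. It suffices to prove the conclusion conditionally on it.

As $c\le J_n(a)\le C$, we may assume that $J_n(a)\to J>0$. By monotonicity in $t$,
$$R^{-1}\log E^X\exp\big(-\tfrac12t^2R^2D(\varrho)\big)\to-tJ/4\qquad\text{for all }t>0 .$$
Chernoff's bound with $t=8/J$ gives
$$NP^X\big(RD(\varrho)\le x\big)\le\exp\big(R\{32x/J^2-1+o(1)\}\big).$$
This tends to zero when $x<J^2/32$.

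Conversely, apply (3) with $W_n=-R^2D(\varrho)$, $\Gamma(s)=-J\sqrt{2s}/4$ and $s_0=t^2/2$. This gives
$$NP^X\big(RD(\varrho)\le J/(4t)+\epsilon\big)\ge\exp\big(R\{1-tJ/8-t^2\epsilon/2+o(1)\}\big).$$
For $t<8/J$ and small $\epsilon$, the right side diverges. The particles are conditionally independent, so one of them satisfies the inequality with probability tending to one. Let $t\uparrow8/J$ and $\epsilon\downarrow0$. $\square$

## 4 Weighted Particle Model Selection

We can now prove (2).

**Theorem 5** *Suppose the signal and candidate are models in the sense of Definition 1, both started at $0$, and $g$ is regular with identity Fisher matrix. Assume that*
$$N\to\infty,\qquad\log N=o\big(n\wedge(\sqrt n/r)\big),$$
*and that either $g$ is Gaussian or $r^2\log N\to\infty$. Then*
$$\frac{64\,r^2\log N}{n}\log\frac{L_n}{\sigma_n^N(1)}-J_n(a)^2\to0\quad\text{in probability}.$$

**Proof.** Put $x_j^k=(X_j-Z_j^k)/r$ and
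$$\ell^k=\log\frac{L_n^k}{L_n}=\sum_{j<n}\log\frac{g(V_{j+1}+x_j^k)}{g(V_{j+1})}.$$
Fix $\alpha\in(0,\frac12)$ and take $\varepsilon$ from Lemma 1, with $\varepsilon=\infty$ in the Gaussian case. Let
$$H^k=\sum_{j<n}|x_j^k|^2,\qquad\hat H^k=\sum_{j<n}(|x_j^k|^2\wedge\varepsilon^2),\qquad \mathcal M=\frac{nJ_n(a)^2}{32r^2\log N}.$$
Theorem 4, applied with $\varrho=\infty$ and with $\varrho=\varepsilon r$, shows that $\min_kH^k/\mathcal M$ and $\min_k\hat H^k/\mathcal M$ tend to one in probability. If $k_*$ minimizes $H^k$, it follows that $H^{k_*}-\hat H^{k_*}=o_P(\mathcal M)$. The growth condition gives $\log N=o(\mathcal M)$.

Given the signal and all particles, $e^{\pm\alpha\ell^k}$ has mean $\exp\sum_j\phi_{1\mp\alpha}(x_j^k)$. The index $k_*$ does not depend on the noise. By Markov's inequality and Lemma 1, with probability at least $1-2/N$,
$$\begin{aligned}\max_k\ell^k&\le-\tfrac12(1-2\alpha)\min_k\hat H^k+\tfrac2\alpha\log N,\\ \ell^{k_*}&\ge-\tfrac12(1+2\alpha)H^{k_*}-\tfrac{C_\alpha}\alpha(H^{k_*}-\hat H^{k_*})-\tfrac1\alpha\log N .\end{aligned}$$
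Since $\alpha$ is arbitrary, $\max_k\ell^k=-(\frac12+o_P(1))\mathcal M$. Finally, $\log(\sigma_n^N(1)/L_n)$ lies between $\max_k\ell^k-\log N$ and $\max_k\ell^k$. $\square$

Say that one candidate *defeats* another if the ratio of their estimates (1), each computed with $N$ particles, tends to infinity in probability.

**Corollary 6** *Under the conditions of Theorem 5:*

*(i) Any model with diffusion matrix $a_0/2$ defeats every model with $a(0)\ne a_0(0)/2$. In particular, it defeats the true model.*

*(ii) A model with diffusion matrix $sa_0$ defeats the true model if $\frac14<s<1$. It is defeated by the true model if $0<s<\frac14$ or $s>1$.*

**Proof.** The variable $L_n$ is common to all candidates, and $n/(r^2\log N)\to\infty$. So we need only compare values of $J_n$. With the Frobenius norm,
$$\operatorname{tr}\big(2a^{1/2}+a_0a^{-1/2}\big)=2\sqrt2\operatorname{tr}a_0^{1/2}+\big\|\sqrt2\,a^{1/4}-a^{-1/4}a_0^{1/2}\big\|_F^2 .$$
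The last term is continuous and vanishes exactly where $a=a_0/2$. In case (i) it is bounded below on a ball $|x|\le\epsilon$. Doob's inequality gives $P(\max_{j\le tn}|X_j|>\epsilon)\le Ct/\epsilon^2$ for $t\le1$. Hence $J_n(a)-J_n(a_0/2)$ is positive and bounded away from zero in probability.

For (ii), $J_n(sa_0)=(2\sqrt s+1/\sqrt s)\langle\operatorname{tr}a_0(X)^{1/2}\rangle$. The factor $2\sqrt s+1/\sqrt s$ is less than $3$ for $\frac14<s<1$, and greater than $3$ for $s\notin[\frac14,1]$. $\square$

**Remark 1** In Example 1(a) with Gaussian noise, the conditions reduce to $N\to\infty$ and $\log N=o(n)$. In Example 1(b) with any regular noise, they reduce to $N\to\infty$ and $\log N=o(\sqrt n)$.

**Remark 2** Corollary 6 also holds for observations $Y_j=h(X_{j-1})+rV_j$, where $h$ is a $C^2$ diffeomorphism of $\mathbb R^d$ with $h(0)=0$ and with $Dh$, $(Dh)^{-1}$ and $D^2h$ bounded. Indeed, Taylor's formula shows that $h(X)$ is a model with diffusion matrix $(Dh\,a_0Dh^T)\circ h^{-1}$, and likewise for the candidates. We make no claim about sensors that hide some coordinates, or about filters that resample.

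## 5 Weighted Particle Filter Detection

We return to the failure example of [13], in its original units and started at zero. Let $d=1$, $r=1$ and let $g$ be standard normal. The signal is a random walk with $\mathcal N(0,\theta_0)$ steps, and the particles have $\mathcal N(0,\theta)$ steps. The case in [13] is $\theta=\theta_0=\frac12$.

By Theorem 5, if $N\to\infty$ and $\log N=o(n)$, the estimated log Bayes factor of $\theta_0/2$ over the true value $\theta_0$ is
$$(1+o_P(1))\,\frac{\theta_0n^2}{64\log N}.$$
Nevertheless, the comparison of signal with pure noise, made by comparing $\sigma_n^N(1)$ with $1$, is consistent. Its probability of missing the signal has an exact power law exponent.

**Theorem 7** *In this Gaussian example, suppose $N\to\infty$ and $\log N=o(n)$. Then*
$$P\big(\sigma_n^N(1)\le1\big)=N^{-\kappa+o(1)},$$
*where $\kappa$ is the positive root of $\kappa(\kappa+2)^2=4\theta_0/\theta$. For $\theta=\theta_0$, $\kappa=0.594\ldots$ Moreover,*
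$$Q\big(\sigma_n^N(1)\ge1\big)\le\sqrt N\,(1+\theta/16)^{-(n-1)/2}.$$

**Proof.** The matrix $(i\wedge j)_{1\le i,j<n}$ has determinant one and eigenvalues
$$\mu_j=\Big(4\sin^2\frac{(2j-1)\pi}{4n-2}\Big)^{-1}\ge\frac14,\qquad 1\le j<n .$$
In its eigenbasis, the log weight of a particle is $\ell=\sum_j(y_jz_j-\frac12z_j^2)$, with independent $z_j\sim\mathcal N(0,\theta\mu_j)$. Under $P$, we have $y_j=(1+\theta_0\mu_j)^{1/2}\xi_j$ with i.i.d. standard normal $\xi_j$. Under $Q$, the $y_j$ are themselves i.i.d. standard normal. Hence
$$Q\big(\sigma_n^N(1)\ge1\big)\le E^Q\sqrt{\sigma_n^N(1)}\le\sqrt N\,E^Qe^{\ell/2}=\sqrt N\prod_j(1+\theta\mu_j/4)^{-1/2},$$
which proves the last claim.

*Moment asymptotics.* Put $R=\log N$ and $\nu=\theta_0/\theta$. For $\tau>0$ and $u_j=\tau\theta\mu_j$, Gaussian integration gives
$$\Psi(\tau):=-\log E^Ye^{\tau\ell}=\frac12\sum_j\Big[\log(1+u_j)-\frac{\nu u_j^2+\tau u_j}{1+u_j}\,\xi_j^2\Big].$$
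For fixed $t>0$, take $\tau=\tau_t:=(tR)^2/(\theta n^2)$, which tends to zero. Let $x_j=\pi(j-\frac12)/(tR)$. Then $u_jx_j^2\to1$ uniformly for $j=O(R)$, and $u_j\le\pi^2/(4x_j^2)$ for all $j$. Dominated convergence of Riemann sums gives $R^{-1}\sum_j\log(1+u_j)\to t$ and, for $s>0$,
$$\frac1R\log Ee^{s\Psi(\tau_t)}\to\frac t{2\pi}\int_0^\infty\Big[s\log(1+x^{-2})-\log\frac{x^4+x^2+\nu s}{x^4+x^2}\Big]dx=\frac t2\Gamma(s),\tag{9}$$
where
$$\Gamma(s)=s+1-\sqrt{1+2\sqrt{\nu s}} .$$
To evaluate the integral, factor $x^4+x^2+\nu s=(x^2+\alpha_1^2)(x^2+\alpha_2^2)$ with $\operatorname{Re}\alpha_i>0$. Then use $\int_0^\infty\log(1+\alpha^2/x^2)\,dx=\pi\alpha$ and $(\alpha_1+\alpha_2)^2=1+2\sqrt{\nu s}$.

The function $\Gamma$ is strictly convex, vanishes at $0$ and $\kappa$, and is negative between them. In particular, $\Gamma'(\kappa)>0$. Fix $\epsilon\in(0,\frac18)$.

*Lower bound.* Choose $t$ with $t\Gamma'(\kappa)/2=1+2\epsilon$. By (3) and (9),
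$$P\big(\Psi(\tau_t)>(1+\epsilon)R\big)\ge N^{-\kappa(1+3\epsilon)+o(1)} .$$
On this event, $P^Y(\ell>0)\le e^{-\Psi(\tau_t)}\le1/(2N)$ for large $n$. All $N$ weights are then at most $1$ with conditional probability at least $\frac12$. This proves the lower bound.

*Upper bound.* If $\sigma_n^N(1)\le1$, every log weight is at most $R$. With $p=P^Y(\ell>R)$, we get
$$P\big(\sigma_n^N(1)\le1\big)\le E(1-p)^N\le e^{-N^\epsilon}+P(p<N^{\epsilon-1}).\tag{10}$$
Since $\ell$ is concave in $z$, the function $x\mapsto P^Y(\ell>x)$ is log-concave. This is Prékopa's theorem that marginals of log-concave functions are log-concave [16]. When $0<p<1$, a supporting line at $R$ therefore gives a $\tau>0$, depending on $Y$, such that
$$P^Y(\ell>x)\le\min\big(1,pe^{-\tau(x-R)}\big)\quad\text{for all }x.$$
Integrating this tail bound yields, for $0<\tau'<\tau$,
$$\Psi(\tau')\ge\frac{\tau'}\tau\log\frac1p-\tau'R+\log\Big(1-\frac{\tau'}\tau\Big).\tag{11}$$

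Choose $t_1$ so large that $\kappa/2+t_1\Gamma(\kappa/2)/2<-\kappa$. By (9) and Markov's inequality, the event $\{\Psi(\tau_{t_1})\ge-R\}$ has probability at most $N^{-\kappa}$ for large $n$. Work outside this event, and suppose $p<N^{\epsilon-1}$.

If $p=0$, then $\Psi(\tau_{t_1})\ge-\tau_{t_1}R$. If $\tau\ge2\tau_{t_1}$, then (11) gives $\Psi(\tau_{t_1})\ge-\tau_{t_1}R-\log2$. Both are impossible for large $n$, so $p>0$ and $\tau<2\tau_{t_1}$.

Consequently, some $\tau'=2(1-\epsilon)^i\tau_{t_1}$ with $i\ge1$ satisfies $(1-\epsilon)^2\le\tau'/\tau\le1-\epsilon$. For this $\tau'$, (11) gives
$$\Psi(\tau')\ge(1-4\epsilon)R>R/2 .$$
On the other hand, every $\tau'\le\tau_{1/2}$ satisfies
$$\Psi(\tau')\le\tfrac12\sum_j\log(1+\tau_{1/2}\theta\mu_j)=(\tfrac14+o(1))R .$$
So $i$ belongs to a finite set that does not depend on $n$. Each remaining $\tau'$ equals $\tau_t$ for a fixed $t$. For each of them, (9) with $s=\kappa$ gives
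$$P\big(\Psi(\tau')\ge(1-4\epsilon)R\big)\le N^{-\kappa(1-4\epsilon)+o(1)} .$$
Insert these bounds in (10) and let $\epsilon\downarrow0$. $\square$

**Remark 3** In this example the halving is caused entirely by simulation, and $\log N=o(n)$ cannot be relaxed to $\log N=O(n)$. For $\theta\ne\theta_0$, the variance ratios $(1+\theta\mu_j)/(1+\theta_0\mu_j)$ stay away from $1$. The Hellinger affinity of the two observation laws is thus at most $e^{-cn}$, and the exact Bayes factor favours $\theta_0$ exponentially. Moreover, bounding a weight by its maximum over $z$ gives
$$E^Y\Big(\frac{\sigma_n^N(1)}{\sigma_n(1)}-1\Big)^2\le\frac1N\exp\Big(\frac12\sum_j\Big[\log(1+\theta\mu_j)+\frac{y_j^2}{1+\theta\mu_j}\Big]\Big).$$
We have $\prod_j\mu_j=1$ and $1+\theta\mu_j\le(4+\theta)\mu_j$, so the exponent is at most $Cn$ with probability tending to one. Hence, for a large enough $C'$ depending on $\theta$ and $\theta_0$, the filter selects $\theta_0$ over $\theta$ with probability tending to one once $N\ge e^{C'n}$.
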